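\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\ddim}{\operatorname{ddim}}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\polylog}{\mathsf{polylog}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Centroid-Linkage Clustering in Low Intrinsic Dimension:\\
Exact Algorithms and Matching Conditional Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm for \emph{exact} Centroid-Linkage Hierarchical Agglomerative Clustering (HAC) that runs in time $2^{O(k^2)}nd\cdot\polylog(n)$ on $n$ points in $\R^d$ with doubling dimension $k$ and polynomial aspect ratio. For constant $k$ and $\eps$ and the same aspect ratio, we also give a randomized $(1+\eps)$-approximation with near-linear work and polylogarithmic depth. Both follow from a structural theorem: although centroids do not lie in the data set, their doubling dimension stays $O(k^2)$ throughout every exact or constant-approximate run.

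We show that the square is necessary. There are inputs on which the centroids must reach doubling dimension $\Omega(k^2)$. Under the Strong Exponential Time Hypothesis, for every $\eta>0$ there are $C,\eps>0$ such that even $(1+\eps)$-approximate Centroid-Linkage HAC has no $O(n^{2-\eta})$-time algorithm at doubling dimension $C\sqrt{\log n}$. Under this hypothesis, the problem therefore passes from almost-linear to almost-quadratic time at $k=\Theta(\sqrt{\log n})$, where closest pair still takes almost-linear time.
\end{abstract}

\section{Introduction}

Hierarchical Agglomerative Clustering (HAC) builds a tree over $n$ points in $\R^d$ from the bottom up. It starts from singletons and keeps joining the two nearest clusters until one is left. In \emph{Centroid-Linkage HAC}, a cluster is represented by the mean of its points, and the nearest clusters are those with the nearest means.

The main obstacle to using this method is its running time. Its first merge finds a closest pair of input points, which conditionally takes almost quadratic time in high dimension~\cite{KM}. Bateni, Dhulipala, Fletcher, Gowda, Hershkowitz, Jayaram and Łącki~\cite{B24} avoid this barrier by letting each merge be $c$ times longer than the shortest available one, and obtain time roughly $n^{1+O(1/c^2)}$. This is subquadratic only for sufficiently large $c$. Their implementation, however, is both fast and close in quality to the exact method. It uses the graph index DiskANN~\cite{DiskANN}, and they point out the gap between such indices and those with provable guarantees. They also ask for an efficient parallel algorithm.

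The usual explanation for fast proximity search on real data is low \emph{intrinsic} dimension. If the input has doubling dimension $k$, then closest pair takes $2^{O(k)}n\log n$ expected distance evaluations~\cite{HM}, and the known guarantees for DiskANN are stated in terms of $k$~\cite{IX}. This explanation does not apply to Centroid-Linkage HAC as it stands, because the index stores \emph{centroids}, and averaging does not preserve intrinsic dimension. For example, the $n$ points $e_1+\dots+e_j$ have constant doubling dimension, while their convex hull has doubling dimension $\Theta(n)$.

In this paper, we determine how much dimension Centroid-Linkage HAC can create and how this affects its complexity. As in~\cite{B24}, our running times assume polynomial aspect ratio.

\paragraph{Contribution 1: The Doubling Dimension of Centroids.}
At every step of every $c$-approximate run, the centroids have doubling dimension $O(c^2k^2)$ (Theorem~\ref{thm:structure}). The bound does not depend on $n$, $d$, the aspect ratio or the choices made by the run.

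The proof balances two effects. Measure distances in units of the current merge length, and take $c$ constant. Clusters of variance $O(k)$ have centroids near the data, and a Gaussian width argument shows that only $2^{O(k^2)}$ of them fit in one neighborhood. Clusters of variance $V\gg k$ have much more room. However, it takes about $2^{\Omega(V)}$ clusters to produce one of them, while doubling the unit of distance brings only a factor $2^{O(k)}$ more clusters into a neighborhood. Hence they cannot accumulate.

\paragraph{Contribution 2: Exact and Parallel Algorithms.}
We compute \emph{exact} Centroid-Linkage HAC deterministically in time $2^{O(k^2)}nd\cdot\polylog(n)$ (Theorem~\ref{thm:exact}). This is near-linear for constant $k$ and $n^{1+o(1)}d$ for $k=o(\sqrt{\log n})$, in any ambient dimension. For constant $k$ and $\eps$, we also give a randomized $(1+\eps)$-approximation with near-linear work and polylogarithmic depth (Theorem~\ref{thm:parallel}). This answers the theoretical part of the parallel question of~\cite{B24} for inputs of bounded intrinsic dimension.

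\paragraph{Contribution 3: Matching Lower Bounds.}
We show that Centroid-Linkage HAC on an input of doubling dimension $O(\sqrt D)$ can be forced to assemble a nearly isometric copy of any well-separated set of $D$-dimensional vectors with bounded integer entries (Theorem~\ref{thm:sim}). It follows that the $k^2$ in the structural theorem is tight (Theorem~\ref{thm:tight}). It also follows that, under the Strong Exponential Time Hypothesis (SETH), no exact algorithm runs in time $2^{o(k^2)}n^{2-\eta}\poly(d)$ for any $\eta>0$. The same holds for $(1+\eps)$-approximation when $\eps$ is a small enough constant depending on $\eta$ (Theorem~\ref{thm:hard}).

On our hard inputs the closest pair can be found in time $n^{1+o(1)}$. So Centroid-Linkage HAC has a second source of hardness, independent of the cost of its first merge.

\subsection{Related Work}

Centroid-Linkage HAC reduces to maintaining a closest pair under updates~\cite{Epp}, which gives $O(n\log n)$ time when the \emph{ambient} dimension is constant~\cite{Bes}. In high dimension, subquadratic approximations are known for average and Ward linkage~\cite{ACH} and for centroid linkage~\cite{B24}. We know of no earlier bound for centroid linkage in terms of the doubling dimension of the input. Embedding the input in low dimension does not provide one. A nonlinear map does not preserve centroids, and a recent preprint~\cite{OAI} gives doubling subsets of Hilbert space with no finite-dimensional bi-Lipschitz embedding at all.

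The closest work is by Bateni et al.~\cite{B25}, who give a parallel $(1+\eps)$-approximation for constant ambient dimension. We use two of their ideas. They bound the height of the dendrogram with a potential that decays exponentially with distance and does not increase under merges, and they parallelize by following distant chains of merges simultaneously. Their analysis starts from the packing bound of $\R^d$, which holds for centroids automatically. In our setting a packing bound is what must be proved, and we obtain it by adding a variance term to the potential and comparing consecutive scales. The Gaussian width of doubling sets was used by Indyk and Naor~\cite{IN}, and Lemma~\ref{lem:capacity} is in the spirit of classical entropy bounds for convex hulls~\cite{BP}. Our hardness proof starts from Rubinstein's lower bound for bichromatic closest pair~\cite{Rub}.

\section{Preliminaries}

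The input is a set $P$ of $n$ points in $\R^d$, and $\|\cdot\|$ is the Euclidean norm. Our algorithms are given bounds $\delta$ and $\Delta$ such that all pairwise distances lie in $[\delta,\Delta]$. We call $\Delta/\delta$ the aspect ratio. Arithmetic has unit cost.

\subsection{Formal Description of Centroid-Linkage HAC}

For a nonempty $A\subseteq P$ and $x\in\R^d$, define the centroid, the second moment and the variance by
\[
\mu_A=\frac1{|A|}\sum_{p\in A}p,\qquad S_x(A)=\frac1{|A|}\sum_{p\in A}\|p-x\|^2,\qquad V(A)=S_{\mu_A}(A).
\]
Then $S_x(A)=V(A)+\|\mu_A-x\|^2$. The distance between two clusters is the distance between their centroids.

A \emph{configuration} is a partition of $P$ into clusters. A \emph{$c$-approximate run} is a sequence of configurations from the singletons to $\{P\}$, in which each step merges two clusters whose distance is at most $c$ times the current minimum. The run is \emph{exact} if $c=1$. Its \emph{dendrogram} is the set of all clusters that appear. Our algorithms output the merges in order, and our lower bound holds even if only the dendrogram is required.

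A family of points or clusters is \emph{$r$-separated} if distinct members are at distance at least $r$.

\begin{definition}[Scale]
For a run and $r>0$, let $\mcC_r$ be the first $r$-separated configuration. A configuration \emph{has scale $r$} if it occurs between $\mcC_{r/2}$ and $\mcC_r$, inclusive.
\end{definition}

Every configuration has some scale. In a $c$-approximate run, every merge made before reaching $\mcC_r$ has length less than $cr$.

\subsection{Doubling Dimension and Nearest-Neighbor Search}

\begin{definition}[Doubling Dimension]
$\ddim(P)$ is the least $k$ such that every subset of $P$ can be covered by at most $2^k$ sets of at most half its diameter.
\end{definition}

This agrees up to a constant factor with the definition by balls, and it does not increase on passing to a subset. From now on $k\ge1$ is an upper bound on $\ddim(P)$. A \emph{$\rho$-net} is a maximal $\rho$-separated subset of $P$. Iterating the definition shows that for a $\rho$-net $Y$, any $x\in\R^d$ and any $R\ge\rho$,
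\begin{equation}\label{eq:pack}
|\{y\in Y:\|y-x\|\le R\}|\le(8R/\rho)^k .
\end{equation}

We use the following data structure. Since it is deterministic, the issue of adaptive updates raised in~\cite{B24} does not arise.

\begin{theorem}[Navigating Nets, \cite{KL}]\label{thm:KL}
There is a deterministic data structure that maintains a set of points in $\R^d$ under insertions and deletions and answers $2$-approximate nearest-neighbor queries. If the stored set always has doubling dimension at most $\kappa$ and aspect ratio $\poly(n)$, each operation takes time $2^{O(\kappa)}d\cdot\polylog(n)$. The structure does not need to know $\kappa$.
\end{theorem}

\section{The Doubling Dimension of Centroids}

This section proves the following theorem. All of its hidden constants are absolute.

\begin{theorem}[Dimension of Centroids]\label{thm:structure}
Let $\ddim(P)\le k$, and let $\mcC$ be a configuration of scale $r$ in a $c$-approximate run on $P$.
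\begin{enumerate}
\item The set of centroids of $\mcC$ has doubling dimension $O(c^2k^2)$.
\item Every ball of radius $R\ge cr$ contains the centroids of at most $2^{O(c^2k^2)}(R/(cr))^k$ clusters of $\mcC$.
\end{enumerate}
\end{theorem}

\subsection{Potential Description}

For a length $s>0$ and a location $x\in\R^d$, give each cluster the value
\[
F_{s,x}(A)=\exp\left(\frac{V(A)-S_x(A)/6}{s^2}\right)=\exp\left(\frac{5V(A)-\|\mu_A-x\|^2}{6s^2}\right),
\]
and let $F_{s,x}(\mcC)=\sum_{A\in\mcC}F_{s,x}(A)$. This is a soft count of the clusters near $x$, in which a cluster of large variance counts as many clusters. We need two facts. The first is that short merges do not increase the count.

\begin{lemma}\label{lem:subadd}
If $A$ and $B$ are disjoint and $\|\mu_A-\mu_B\|\le s$, then $F_{s,x}(A\cup B)\le F_{s,x}(A)+F_{s,x}(B)$.
\end{lemma}

\begin{proof}
Write $F=F_{s,x}$ and $t=|B|/|A\cup B|$. We have $S_x(A\cup B)=(1-t)S_x(A)+tS_x(B)$ and
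\[
V(A\cup B)=(1-t)V(A)+tV(B)+t(1-t)\|\mu_A-\mu_B\|^2 .
\]
Hence $F(A\cup B)\le e^{t(1-t)}F(A)^{1-t}F(B)^t$. By the weighted AM--GM inequality,
\[
F(A)+F(B)\ge\Big(\frac{F(A)}{1-t}\Big)^{1-t}\Big(\frac{F(B)}t\Big)^t\ge t^{-t}F(A)^{1-t}F(B)^t .
\]
Finally, $t^{-t}\ge e^{t(1-t)}$ because $\ln(1/t)\ge1-t$.
\end{proof}

The second fact is that clusters of small second moment have few distinguishable centroids.

\begin{lemma}\label{lem:capacity}
Let $y\in P$. If the clusters $A_1,\dots,A_N$ are $\rho$-separated and $S_y(A_i)\le R^2$ for all $i$, then $\ln N=O(kR^2/\rho^2)$.
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector in $\R^d$. We use three standard facts~\cite{Ver} about $W=\max_{v\in U}\langle g,v\rangle$ for a finite set $U$. Dudley's inequality gives $\E W=O(\int_0^\infty\sqrt{\ln N_U(u)}\,du)$, where $N_U(u)$ is the covering number of $U$ at radius $u$. Gaussian concentration gives $\E|W-\E W|^3=O(\max_{v\in U}\|v\|^3)$. Sudakov's inequality gives $\E W=\Omega(\rho\sqrt{\ln|U|})$ if $U$ is $\rho$-separated.

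For $j\ge0$, let $W_j\ge0$ be the maximum of $\langle g,p-y\rangle$ over $p\in P$ with $\|p-y\|\le2^jR$. These points have covering number at most $(2^{j+2}R/u)^k$ for $u\le 2^jR$, and covering number $1$ for larger $u$. The first two facts therefore give $\E W_j^3=O((2^jR\sqrt k)^3)$. Define
\[
Z=\max_{p\in P}\Big(\langle g,p-y\rangle-\frac{\sqrt k}R\|p-y\|^2\Big).
\]
Split $P$ into the ball of radius $R$ around $y$ and the shells $2^{j-1}R<\|p-y\|\le2^jR$. Since $\max(w-a,0)\le w^3/a^2$ for $w\ge0$ and $a>0$,
\[
\E Z\le\E W_0+\sum_{j\ge1}\frac{\E W_j^3}{(4^{j-1}R\sqrt k)^2}=O(R\sqrt k)\sum_{j\ge0}2^{-j}=O(R\sqrt k).
\]
Averaging over $p\in A_i$ in the definition of $Z$ gives $\langle g,\mu_{A_i}-y\rangle\le Z+R\sqrt k$ for every $i$. Sudakov's inequality now yields $\rho\sqrt{\ln N}=O(R\sqrt k)$.
\end{proof}

\subsection{Potential Analysis}

We combine the two lemmas into a recurrence over scales.

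\begin{lemma}\label{lem:potential}
If $\mcC$ has scale $r$ in a $c$-approximate run, then $F_{cr,x}(\mcC)\le2^{O(c^2k^2)}$ for every $x\in\R^d$.
\end{lemma}

\begin{proof}
Let $\Psi(r)=\sup_xF_{cr,x}(\mcC_{r/2})$. By Lemma~\ref{lem:subadd}, every configuration $\mcC$ of scale $r$ satisfies $F_{cr,x}(\mcC)\le\Psi(r)$. We will show that
\begin{equation}\label{eq:rec}
\Psi(r)\le2^{O(c^2k^2)}+\tfrac12\Psi(r/2).
\end{equation}
For small $r$ all clusters of $\mcC_{r/2}$ are singletons and $\Psi(r)\le n$. So unrolling \eqref{eq:rec} indefinitely proves the lemma.

Rescale so that $cr=1$, fix $x$, and let $Y$ be a $\sqrt k$-net of $P$. By \eqref{eq:pack} and $k\ge1$,
\begin{equation}\label{eq:netsum}
\sum_{y\in Y}e^{-\|y-x\|^2/18}\le\sum_{i\ge1}(8i)^ke^{-k(i-1)^2/18}\le\Big(\sum_{i\ge1}8i\,e^{-(i-1)^2/18}\Big)^k=e^{ak}
\end{equation}
for an absolute constant $a$.

Each $A\in\mcC_{r/2}$ has a point within $\sqrt{V(A)}$ of $\mu_A$. Assign $A$ to a net point $y=y(A)$ within $\sqrt k$ of that point. The triangle and Cauchy--Schwarz inequalities give
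\[
S_y(A)\le3V(A)+2k\qquad\text{and}\qquad\|y-x\|^2\le3k+3S_x(A).
\]
The first bound implies $F_{1/2,y}(A)=e^{4V(A)-2S_y(A)/3}\ge e^{2V(A)-4k/3}$. Using the second bound and then this one,
\begin{align}
F_{1,x}(A)&\le e^{V(A)+k/6}\,e^{-\|y-x\|^2/18}\label{eq:low}\\
&\le e^{3k/2-V(A)}\,e^{-\|y-x\|^2/18}\,F_{1/2,y}(A).\label{eq:high}
\end{align}

First consider the clusters with $V(A)\le(a+3)k$. Those assigned to a fixed $y$ have $S_y(A)=O(k)$ and are $\frac1{2c}$-separated, so by Lemma~\ref{lem:capacity} there are $2^{O(c^2k^2)}$ of them. By \eqref{eq:low} and \eqref{eq:netsum}, the clusters of this kind contribute $2^{O(c^2k^2)}$ in total to $F_{1,x}(\mcC_{r/2})$.

Now consider the other clusters. The configuration $\mcC_{r/2}$ also has scale $r/2$, so $F_{1/2,y}(\mcC_{r/2})\le\Psi(r/2)$ for every $y$. By \eqref{eq:high} and \eqref{eq:netsum}, they contribute at most
\[
e^{3k/2-(a+3)k}\cdot e^{ak}\cdot\Psi(r/2)\le\tfrac12\Psi(r/2).
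\]
This proves \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $s=cr$. Taking $x=\mu_A$ in Lemma~\ref{lem:potential} gives $V(A)\le\sigma^2$ for all $A\in\mcC$, where $\sigma=bcks$ and $b\ge1$ is an absolute constant. So every centroid is within $\sigma$ of $P$. A cluster with centroid within $8\sigma$ of $x$ has $F_{s,x}(A)\ge2^{-O(c^2k^2)}$. By the lemma again, every ball of radius $8\sigma$ contains the centroids of $2^{O(c^2k^2)}$ clusters.

For the first claim, take a set of centroids of diameter $\rho$. If $\rho\le8\sigma$, cover it by singletons. Otherwise map each centroid to a point of $P$ within distance $\sigma$. The image has diameter at most $2\rho$, so it is covered by $2^{3k}$ sets of diameter at most $\rho/4$. Their preimages have diameter at most $\rho/4+2\sigma\le\rho/2$.

For the second claim we may assume $R>\sigma$. Each centroid in the ball is within $2\sigma$ of a point of a $\sigma$-net, and that point is within $3R$ of the center. By \eqref{eq:pack} there are at most $(24R/\sigma)^k$ such net points, and each accounts for $2^{O(c^2k^2)}$ clusters.
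\end{proof}

\section{Centroid-Linkage HAC Algorithms}

We now turn Theorem~\ref{thm:structure} into a sequential and a parallel algorithm.

\begin{theorem}[Exact Centroid HAC]\label{thm:exact}
For $n$ points in $\R^d$ with doubling dimension at most $k$ and $\Delta/\delta\le\poly(n)$, an exact run can be computed deterministically in time $2^{O(k^2)}nd\cdot\polylog(n)$, without knowing $k$.
\end{theorem}

\begin{theorem}[Parallel Centroid HAC]\label{thm:parallel}
Under the same assumptions, given $k$ and $\eps\in[1/n,1]$, there is a randomized algorithm that, with high probability, computes a $(1+\eps)$-approximate run in work $Hnd$ and depth $H\log(2d)$, where $H=\eps^{-1}2^{O(k^2)}(\log n)^{O(k)}$.
\end{theorem}

\subsection{Algorithm Description}

\paragraph{Sequential algorithm.}
We store the current centroids in the structure $\N$ of Theorem~\ref{thm:KL}. The procedure $\textsc{Near}(x,r)$ lists all other centroids at distance less than $r$ from a centroid $x$. It deletes $x$, and then repeatedly queries $x$ and deletes the answer, stopping when $\N$ is empty or the answer is at distance at least $2r$. No remaining point is then closer than $r$. It reinserts everything it deleted and reports the answers closer than $r$. Algorithm~\ref{alg:exact} uses this procedure to keep every pair below a threshold in a priority queue.

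\begin{algorithm}[h]
\caption{Exact-HAC}\label{alg:exact}
\begin{algorithmic}[1]
\State Insert $P$ into $\N$ and set $r\gets\delta$
\While{more than one cluster remains}
\State $r\gets2r$
\State $Q\gets$ all pairs $(x,y)$ with $x$ a centroid and $y\in\textsc{Near}(x,r)$, keyed by distance
\While{$Q$ is nonempty}
\State Remove a shortest pair $(x,y)$ from $Q$
\If{neither of its clusters has been merged}
\State Merge them, delete $x$ and $y$ from $\N$, and insert the new centroid $z$
\State Add $(z,y')$ to $Q$ for each $y'\in\textsc{Near}(z,r)$
\EndIf
\EndWhile
\EndWhile
\end{algorithmic}
\end{algorithm}

\paragraph{Parallel algorithm.}
We follow the scheme of~\cite{B25}. For $r=\delta,(1+\eps)\delta,(1+\eps)^2\delta,\dots$, stage $r$ turns an $r$-separated configuration into a $(1+\eps)r$-separated one. A cluster is \emph{live} if another cluster is at distance less than $(1+\eps)r$. The \emph{chain} of a live cluster merges it with its nearest cluster, and repeats with the result until the result is not live. Ties are broken by fixed identifiers.

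Let $R=2r(1+\ln n)$. A stage proceeds in rounds until no cluster is live. In a round, we find all pairs of centroids within distance $2R$ and order the live clusters at random. We select each live cluster that precedes all other live clusters within $2R$ of it, and run the selected chains in parallel.

\subsection{Algorithm Analysis}

To apply Theorem~\ref{thm:KL} we need a lower bound on distances between centroids. Merges can decrease the minimum distance, but in an exact run the total decrease is bounded. The proof sharpens the observation of~\cite{B24} that only one centroid at a time is unusually close to the others.

\begin{lemma}\label{lem:inversion}
If a configuration of an exact run is $r$-separated, then all later ones are $r/\sqrt2$-separated.
\end{lemma}

\begin{proof}
We maintain that the configuration is $r/\sqrt2$-separated, and becomes $r$-separated on removing one centroid $z$. If the whole configuration is $r$-separated, choose $z$ to be a member of the next merged pair. Otherwise every closest pair contains $z$. In both cases $z$ merges with a nearest centroid $x$, at some distance $\ell\ge r/\sqrt2$, to give $z'=(1-t)z+tx$. For any other centroid $y$,
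\[
\|z'-y\|^2=(1-t)\|z-y\|^2+t\|x-y\|^2-t(1-t)\ell^2\ge(1-t)^2\ell^2+tr^2\ge\frac{1+t^2}2\,r^2 .
\]
So the invariant holds with $z'$ in place of $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The queue contains every current pair at distance less than $r$, so each merge is a shortest one. The outer iteration with threshold $r$ starts at $\mcC_{r/2}$ and ends at $\mcC_r$. By Theorem~\ref{thm:structure}, each call to \textsc{Near} therefore makes $2^{O(k^2)}$ operations on $\N$ and produces $2^{O(k^2)}$ pairs. There are $O(\log n)$ outer iterations and $n-1$ merges, hence $O(n\log n)$ calls.

The set in $\N$ is always a subset of the centroids of one configuration. It has doubling dimension $O(k^2)$ by Theorem~\ref{thm:structure}, and aspect ratio at most $\sqrt2\Delta/\delta$ by Lemma~\ref{lem:inversion}. Theorem~\ref{thm:KL} gives the running time.
\end{proof}

\begin{lemma}\label{lem:round}
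The merges of a round, taken one chain after another, are $(1+\eps)$-approximate. The round preserves $r$-separation, removes the selected clusters and creates no new live cluster.
\end{lemma}

\begin{proof}
Consider one chain started in an $r$-separated configuration. Pairs that avoid the growing cluster are at distance at least $r$. That cluster merges with its nearest neighbor at distance less than $(1+\eps)r$, so the merge is $(1+\eps)$-approximate. The final cluster is at distance at least $(1+\eps)r$ from all others. Thus $r$-separation is restored and no cluster has become live.

Absorbing $B$ moves the centroid of the growing cluster $A$ by at most $2r|B|/|A\cup B|\le2r\ln(|A\cup B|/|A|)$. The total movement is at most $2r\ln n$. So a chain depends on, removes and creates only centroids within $R$ of its starting point. These balls are disjoint for the selected clusters, and hence parallel and sequential execution agree.
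\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parallel}]
By Lemma~\ref{lem:round} the run is $(1+\eps)$-approximate, and so $2$-approximate. Stage $r$ begins at an $r$-separated configuration, and all merges up to its end are shorter than $2r$. Its configurations therefore have scale $2r$. By Theorem~\ref{thm:structure}, for $j\ge0$ a ball of radius $2^j\cdot2R$ contains at most $2^{jk}J$ centroids, where $J=2^{O(k^2)}(1+\ln n)^k$.

A live cluster is selected with probability at least $1/J$, so a stage has $O(J\log n)$ rounds with high probability. Given the centroids within $2R$ of its starting point, a chain takes work $O(J^2d)$ and depth $O(J^2\log(2d))$. There are $O(\eps^{-1}\log n)$ stages.

It remains to find the pairs within $2R$. We use the hash functions $x\mapsto\lfloor(\langle g,x\rangle+u)/(4R)\rfloor$ of~\cite{DIIM}, with $g$ Gaussian and $u$ uniform in $[0,4R)$, drawn afresh in each round. A pair within $2R$ collides with probability at least $1/2$. A pair at distance at least $2^j\cdot2R$ collides with probability at most $2^{1-j}$. Concatenate $t=\lceil k\rceil+1$ functions and sort the centroids by hash value. The expected number of colliding pairs is at most
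\[
nJ\Big(1+\sum_{j\ge0}2^{(j+1)k}2^{(1-j)t}\Big)=2^{O(k)}nJ .
\]
Discard the trial if the number exceeds $2^{t+1}$ times this bound, and otherwise test all colliding pairs. By Markov's inequality, a given pair within $2R$ is found with probability at least $2^{-t}-2^{-t-1}$. So $O(2^t\log n)$ parallel trials find all of them with high probability. Every round except the last of each stage makes a merge, so there are only $\poly(n)$ rounds and a union bound applies.
\end{proof}

\section{Lower Bounds}

In this section we show that the $k^2$ in Theorems~\ref{thm:structure} and~\ref{thm:exact} cannot be improved. We take SETH in its form for randomized algorithms.

\begin{theorem}[Tightness of the Dimension Bound]\label{thm:tight}
For every sufficiently large $k$ there is an input of doubling dimension at most $k$ on which every $1.05$-approximate run reaches a configuration of $2^{\Omega(k^2)}$ clusters whose pairwise distances agree up to a factor of $1.01$. The centroids of this configuration have doubling dimension $\Omega(k^2)$.
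\end{theorem}

\begin{theorem}[Hardness of Centroid HAC]\label{thm:hard}
Assume SETH. For every $\eta>0$ there are $C,\eps>0$ such that no $O(n^{2-\eta})$-time algorithm computes the dendrogram of a $(1+\eps)$-approximate run on all $n$-point inputs with doubling dimension at most $C\sqrt{\log n}$, ambient dimension at most $C\log^{3/2}n$ and aspect ratio at most $n$.
\end{theorem}

Both follow from a simulation theorem, whose hidden constants depend only on $M$ and $q$.

\begin{theorem}[Simulation in Square-Root Dimension]\label{thm:sim}
Fix positive integers $M$ and $q$, and let $D$ be sufficiently large. Let $X\subseteq\{-M,\dots,M\}^D$ be $\sqrt D$-separated. In time $|P|\cdot\poly(D)$ one can construct a set $P\subset\R^{O(D^{3/2})}$ and a partition $\{P_x\}_{x\in X}$ of it with the following properties.
\begin{enumerate}
\item The sets $P_x$ have a common size of at most $2^{4D/q^2}$.
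\item $P$ has doubling dimension $O(\sqrt D)$ and aspect ratio $2^{O(\sqrt D)}$.
\item Every $1.05$-approximate run on $P$ passes through the configuration $\{P_x\}_{x\in X}$.
\item There are a linear map $\Phi$ and $\lambda>0$ such that $\mu_{P_x}=\Phi x$ for all $x\in X$, and for all $v\in\R^D$,
\[
\|v\|^2\le\|\Phi v\|^2/\lambda^2\le\|v\|^2+O(\sqrt D)\,\|v\|_\infty^2 .
\]
\end{enumerate}
\end{theorem}

\subsection{Construction Description}

The idea is to write each dense vector $x$ as an average of sparse vectors, along a binary tree of short merges. Sparse pieces of different vectors may coincide, so something must keep the trees apart while they merge. A dense copy of $x$ at half the size is enough for this, and we assemble that copy in the same way. This gives $O(\sqrt D)$ levels, each of which adds only $O(\sqrt D)$ dimensions at its own scale.

Let $\Lambda=1280M^2$, and let $h$ be the least power of two with $D':=q^2\Lambda h^2\ge D$. Then $D'<4D$. Pad the vectors of $X$ with zeros to length $D'$, and set
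\[
T=\Lambda(h-1),\qquad K=q^2\Lambda h,\qquad\gamma=4Mq .
\]
Note that $h$, $T$ and $K$ are $O(\sqrt D)$. A \emph{string} is a sign sequence of length at most $T$, and a \emph{leaf} is a string of length $T$. The two one-sign extensions of a string are its \emph{children}, and they are \emph{siblings} of each other. The construction has two ingredients.

\begin{lemma}[Masks]\label{lem:mask}
There are vectors $\pi_\sigma\in\R^{D'}$, one for each string $\sigma$, with the following properties. Every entry of $\pi_\emptyset$ is $1/h$. Each non-leaf vector is the midpoint of its children and is at distance $q$ from both. Each leaf vector has $K$ ones and is otherwise zero.
\end{lemma}

\begin{proof}
Start with the $h\times h$ matrix whose entries are all $1/h$. A row has \emph{width} $w$ if it has $w$ entries equal to $1/w$ and is otherwise zero. To \emph{halve} it, move all its mass evenly to the first or the second half of its support, according to a sign. The two outcomes average to the original row, and each is at squared distance $1/w$ from it. So halving $w$ rows of width $w$ with one common sign is a step of length $1$.

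For $w=h,h/2,\dots,2$, halve all rows in $h/w$ such steps. After $h-1$ steps in total, each row has a single one. Process $\Lambda$ matrices one after another, and repeat every coordinate $q^2$ times.
\end{proof}

The second ingredient forces a run to follow the tree.

\begin{lemma}[Guides]\label{lem:guide}
There are vectors $G_\sigma\in\{-1,0,1\}^{2T}$ with $\|G_\sigma\|^2=|\sigma|$ such that each non-leaf vector is the midpoint of its children. If neither of $\sigma,\tau$ is a prefix of the other, then $\|G_\sigma-G_\tau\|^2$ equals $4$ for siblings and is at least $5$ otherwise.
\end{lemma}

\begin{proof}
Index the coordinates by $\{1,\dots,T\}\times\{\pm1\}$ and let $G_\sigma=\sum_{t\le|\sigma|}\sigma_te_{t,\sigma_{t-1}}$, where $\sigma_0=1$. The norm and midpoint properties are immediate. If $\sigma$ and $\tau$ first differ at position $t$, then coordinate $(t,\sigma_{t-1})$ contributes $4$, and for siblings nothing else differs. If they are not siblings, then one of them, say $\sigma$, is longer than $t$. Coordinate $(t+1,\sigma_t)$ is then $\pm1$ in $G_\sigma$ and $0$ in $G_\tau$.
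\end{proof}

Write $\circ$ for the coordinatewise product and put $L(x,\sigma)=(\gamma G_\sigma,\ \pi_\sigma\circ x)$. Cut the $D'$ coordinates into $h$ blocks of size $K$, and let $\omega\in\R^{D'}$ equal $2^i/h$ on block $i=0,\dots,h-1$. For $x\in X$ and strings $\sigma^1,\dots,\sigma^h$, define
\[
p(x;\sigma^1,\dots,\sigma^h)=\big(\omega\circ x,\ 2L(x,\sigma^1),\ 2^2L(x,\sigma^2),\ \dots,\ 2^hL(x,\sigma^h)\big).
\]
We number these components from $0$ to $h$. Let $P_x$ consist of the points for which all $h$ strings are leaves, and let $P=\bigcup_xP_x$. These points are distinct, so $|P_x|=2^{Th}\le2^{D'/q^2}\le2^{4D/q^2}$.

\subsection{Construction Analysis}

\begin{lemma}\label{lem:forced}
Every $1.05$-approximate run on $P$ passes through $\{P_x\}_{x\in X}$.
\end{lemma}

\begin{proof}
Let $[x;\sigma^1,\dots,\sigma^h]$ be the set of points of $P_x$ whose leaves extend the given strings. By the midpoint properties, its centroid is $p(x;\sigma^1,\dots,\sigma^h)$. Call it a \emph{level-$j$ cluster} if $\sigma^i$ is empty for $i<j$ and is a leaf for $i>j$. Two level-$j$ clusters are \emph{partners} if their $j$th strings are siblings and they agree otherwise. The union of two partners is a level-$j$ cluster.

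Initially all clusters have level $1$. Suppose that all clusters have level $j$, and that some $j$th string is nonempty. Since the clusters partition $P$, a cluster with a longest $j$th string has its partner present. Partners are at squared distance at most
\[
4^j(4\gamma^2+4q^2M^2)=4.25\cdot4^j\gamma^2 .
\]
Two current clusters that are not partners are at squared distance at least $5\cdot4^j\gamma^2$, by the following cases.
\begin{itemize}
\item If they come from $x\ne x'$, then component $j-1$ contributes at least
\[
4^{j-1}\|x-x'\|^2/h^2\ge4^{j-1}q^2\Lambda/4=5\cdot4^j\gamma^2 .
\]
This uses $L(x,\emptyset)=(0,x/h)$ if $j\ge2$, and $\omega\ge1/h$ if $j=1$.
\item If their $i$th strings differ for some $i>j$, the guides in component $i$ contribute at least $4\cdot4^{j+1}\gamma^2$.
\item Otherwise they differ only in the $j$th strings. These are not siblings, and neither is a prefix of the other because the clusters are disjoint. Lemma~\ref{lem:guide} gives the bound.
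\end{itemize}
As $1.05^2\cdot4.25<5$, the next merge joins partners. This continues until all $j$th strings are empty. All clusters then have level $j+1$ or, if $j=h$, are the sets $P_x$.
\end{proof}

\begin{lemma}\label{lem:dim}
$P$ has doubling dimension $O(M^2K)$ and aspect ratio $2^{O(\sqrt D)}$.
\end{lemma}

\begin{proof}
We group the coordinates by scale. For an integer $i$, \emph{layer $i$} consists of component $i$ if $1\le i\le h$, together with the block of component $0$ on which $\omega=2^i$, if there is one. The restriction of a point of $P$ to layer $i$ is $2^i$ times an integer vector of squared norm at most $\gamma^2T+2M^2K\le18M^2K$. So the layers $i\le i_0$ contribute at most $96M^2K4^{i_0}$ to any squared distance in $P$. Taking $i_0=h$ bounds the diameter. All coordinates are multiples of $1/h$, so the aspect ratio bound follows.

Let $U\subseteq P$ have diameter $\rho>0$, and fix $p^*\in U$. Choose the largest integer $i_0$ with $96M^2K4^{i_0}\le\rho^2/4$, so that $\rho^2/4^{i_0}<1536M^2K$. Partition $U$ according to the restriction to the layers above $i_0$. Each class has diameter at most $\rho/2$. Every restriction that occurs is within $\rho$ of that of $p^*$, so the number of classes is at most
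\[
e^{\rho^2/4^{i_0}}\prod_{i>i_0}Z_i,\qquad\text{where }Z_i=\sum_v\exp\big(-\|v-p^*_i\|^2/4^{i_0}\big).
\]
Here $p_i^*$ is the restriction of $p^*$ to layer $i$, and $v$ ranges over the distinct restrictions of points of $P$ to that layer.

A restriction $v$ is determined by at most $2T+2K\le4K$ integers. These are the $2T$ guide coordinates, which determine the leaf and hence the support of its mask, the $K$ coordinates on that support, and the $K$ coordinates from component $0$. Drop all other coordinates from the exponent, and sum each of these over all integers, with the guide coordinates outermost. Since $p_i^*/2^i$ is integral, this gives $Z_i\le\theta(4^{i-i_0})^{4K}$, where $\theta(y)=\sum_{z\in\mathbb Z}e^{-yz^2}$. For $y\ge4$ we have $\theta(y)\le1+3e^{-y}$. Hence
\[
\prod_{i>i_0}Z_i\le\exp\Big(12K\sum_{j\ge1}e^{-4^j}\Big)\le e^K,
\]
and there are $2^{O(M^2K)}$ classes.
\end{proof}

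\begin{proof}[Proof of Theorem~\ref{thm:sim}]
The ambient dimension is $D'+h(2T+D')=O(D^{3/2})$. By Lemmas~\ref{lem:forced} and~\ref{lem:dim}, only the last property remains. The centroid of $P_x$ is $\Phi x:=p(x;\emptyset,\dots,\emptyset)$, which is linear in $x$. With $\lambda^2=\sum_{j=1}^h4^j/h^2$, we have
\[
\|\Phi v\|^2=\lambda^2\|v\|^2+\|\omega\circ v\|^2\qquad\text{and}\qquad\|\omega\circ v\|^2\le\lambda^2K\|v\|_\infty^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
By Hoeffding's inequality and a union bound, there is a set $X\subseteq\{\pm1\}^D$ of size $2^{\Omega(D)}$ whose squared distances all lie in $[1.99D,2.01D]$. Apply Theorem~\ref{thm:sim} with $M=q=1$, taking $D=\Theta(k^2)$ small enough that $\ddim(P)\le k$. For large $D$, the distances between the points $\Phi x$ agree up to a factor of $1.01$. A subset of half their diameter is a single point, so their doubling dimension is at least $\log_2|X|=\Omega(k^2)$.
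\end{proof}

\subsection{Hardness of Centroid-Linkage HAC}

It remains to find a hard set $X$ of logarithmic dimension. We start from the following gap problem, where $\Ham$ denotes Hamming distance.

\begin{theorem}[{\cite[Theorem 4.1 and its proof]{Rub}}]\label{thm:rub}
Assume SETH. For every $\eta>0$ there are $C_0,\alpha>0$ such that the following cannot be done in time $O(N^{2-\eta})$. Given $u_1,\dots,u_N,w_1,\dots,w_N\in\{\pm1\}^m$ with $m\le C_0\log N$, and a threshold $0\le\tau\le(1-\alpha)m$, distinguish the \emph{yes} case $\min_{i,j}\Ham(u_i,w_j)\le\tau$ from the \emph{no} case $\min_{i,j}\Ham(u_i,w_j)\ge\tau+\alpha m$.
\end{theorem}

Let $\xi=\min(0.01,\alpha/10)$. By repeating coordinates, we may assume that $m=\Theta(\log N)$ is large enough for the following to hold with high probability: $N$ random \emph{tags} $t_i\in\{\pm1/\sqrt m\}^m$ satisfy $|\langle t_i,t_j\rangle|\le\xi$ for all $i\ne j$. Define $\ell>0$ by $\ell^2=15+0.4(\tau/m+\alpha/2)$, so that $15\le\ell^2\le15.4$. Let $X_0\subset(\R^m)^4$ consist of the $4N$ points
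\begin{align*}
a_i^\pm&=\big(\sqrt6\,t_i,\ \pm2t_i,\ 0,\ u_i/\sqrt{10m}\big),\\
s_i&=\big((\sqrt6+\ell)t_i,\ 0,\ 0,\ u_i/\sqrt{10m}\big),\\
b_j&=\big(0,\ 0,\ 3t_j,\ w_j/\sqrt{10m}\big).
\end{align*}
Merging $a_i^+$ with $a_i^-$ creates a query point, which must at once join either some $b_j$ or its private sink $s_i$. To allow for errors, call a run \emph{$\xi$-accurate} if the squared distance of each merged pair exceeds the current minimum squared distance by at most $\xi$.

\begin{lemma}\label{lem:decide}
In every $\xi$-accurate run on $X_0$, all $N$ triples $\{a_i^+,a_i^-,s_i\}$ appear as clusters if and only if we are in the no case.
\end{lemma}

\begin{proof}
Let $z_i$ be the midpoint of $a_i^+$ and $a_i^-$, and let $f_i$ be the centroid of triple $i$. On the first three blocks, the squared norms are $10$ for $a_i^\pm$, $6$ for $z_i$, $9$ for $b_j$, and at least $13$ for $s_i$ and $f_i$. Regard $a_i^\pm,z_i,s_i,f_i$ as one group, and each $b_j$ as a group of its own. By the choice of tags, the squared distance between points of different groups is at least $0.99$ times the sum of these squared norms.

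Call a configuration \emph{clean} if each $b_j$ is a singleton and each triple is either one cluster or three singletons. The initial configuration is clean. Consider a clean configuration with an unmerged triple. Pairs $a_i^+,a_i^-$ have squared distance $16$, pairs $a_i^\pm,s_i$ have $\ell^2+4\ge19$, and pairs from different groups have at least $17.8$. So the next merge creates some $z_i$. Now
\[
\|z_i-s_i\|^2=\ell^2\le15.4,\qquad\|z_i-b_j\|^2=15+0.4\Ham(u_i,w_j)/m,
\]
and all other squared distances are at least $15.8$. So the following merge joins $z_i$ to $s_i$ or to some $b_j$.

In the no case, $\|z_i-b_j\|^2\ge\ell^2+0.2\alpha>\ell^2+\xi$ for all $j$. Then $z_i$ joins $s_i$ and the configuration is clean again, so all triples appear.

In the yes case, suppose that all triples appear. Then no $z_i$ joins a $b_j$, since this would prevent triple $i$ from appearing. So the triples form one at a time while all $b_j$ are singletons. But some $i$ and $j$ satisfy $\|z_i-b_j\|^2\le\ell^2-0.2\alpha<\ell^2-\xi$, and this $z_i$ cannot join $s_i$, a contradiction.
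\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Assume $\eta<1$, take $C_0$ and $\alpha$ from Theorem~\ref{thm:rub} for $\eta/2$, and build $X_0$. Its points have norm at most $7$ and entries of magnitude at most $7/\sqrt m$. For a large integer constant $\beta$, multiply $X_0$ by $\beta\sqrt m$ and round each entry to the nearest integer. Call the result $X$. In the units of $X_0$, rounding moves each point, and hence each centroid, by at most $1/\beta$. Since $X_0$ is $4$-separated, $X$ satisfies the hypothesis of Theorem~\ref{thm:sim} with $D=4m$ and $M=7\beta$.

Apply that theorem with a constant $q$ so large that $N\le n=|P|\le4N^{1+\eta/4}$. Then $P$ has doubling dimension $O(\sqrt{\log n})$, ambient dimension $O(\log^{3/2}n)$ and aspect ratio $2^{O(\sqrt{\log n})}\le n$.

For $\eps\le0.05$, a $(1+\eps)$-approximate run on $P$ passes through $\{P_x\}_{x\in X}$, and its remaining merges define a run on $X_0$. The sets $P_x$ have equal size, so the centroid of a union of them is the image under $\Phi$ of the centroid of the corresponding subset of $X$. After division by $\lambda^2\beta^2m$, squared distances between such unions therefore differ from the corresponding squared distances in $X_0$ by at most $O(1/\beta)+o(1)$. Here the first constant is absolute, and the second term tends to $0$ as $N\to\infty$. These squared distances are bounded by an absolute constant, so the approximation factor adds a further error of $O(\eps)$. For a large constant $\beta$, a small constant $\eps$ and large $N$, the run on $X_0$ is thus $\xi$-accurate.

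By Lemma~\ref{lem:decide}, the answer to the gap problem can be read from the dendrogram in linear time. An $O(n^{2-\eta})$-time algorithm would then solve the gap problem in time $O(N^{(1+\eta/4)(2-\eta)})\le O(N^{2-\eta/2})$, contradicting Theorem~\ref{thm:rub}.
\end{proof}

\section{Conclusion}

Exact Centroid-Linkage HAC can square the doubling dimension of its input and, up to a constant factor, can do no more. For polynomial aspect ratio this gives an exact algorithm with running time $2^{O(k^2)}nd\cdot\polylog(n)$, and the exponent $k^2$ is optimal under SETH.

Our results are asymptotic. We have not optimized constants or run experiments, and we do not analyze the DiskANN update heuristic of~\cite{B24}. Our hardness result also applies only to approximation factors near $1$. It would be interesting to know whether some larger constant factor can be achieved in time $2^{O(k)}nd\cdot\polylog(n)$.

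\begin{thebibliography}{99}\small
\bibitem{ACH} A.~Abboud, V.~Cohen-Addad and H.~Houdrouge. Subquadratic high-dimensional hierarchical clustering. \emph{NeurIPS}, 2019.
\bibitem{BP} K.~Ball and A.~Pajor. The entropy of convex bodies with ``few'' extreme points. In \emph{Geometry of Banach Spaces}, Cambridge University Press, 1990.
\bibitem{B24} M.~Bateni, L.~Dhulipala, W.~Fletcher, K.~N.~Gowda, D~E.~Hershkowitz, R.~Jayaram and J.~Łącki. Efficient centroid-linkage clustering. arXiv:2406.05066, 2024.
\bibitem{B25} M.~Bateni, L.~Dhulipala, W.~Fletcher, K.~N.~Gowda, D~E.~Hershkowitz, R.~Jayaram and J.~Łącki. Parallel hierarchical agglomerative clustering in low dimensions. arXiv:2507.20047, 2025.
\bibitem{Bes} S.~Bespamyatnikh. An optimal algorithm for closest-pair maintenance. \emph{Discrete \& Computational Geometry} 19, 1998.
\bibitem{DIIM} M.~Datar, N.~Immorlica, P.~Indyk and V.~Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. \emph{SoCG}, 2004.
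\bibitem{Epp} D.~Eppstein. Fast hierarchical clustering and other applications of dynamic closest pairs. \emph{ACM Journal of Experimental Algorithmics} 5, 2000.
\bibitem{HM} S.~Har-Peled and M.~Mendel. Fast construction of nets in low-dimensional metrics and their applications. \emph{SIAM Journal on Computing} 35, 2006.
\bibitem{IN} P.~Indyk and A.~Naor. Nearest-neighbor-preserving embeddings. \emph{ACM Transactions on Algorithms} 3, 2007.
\bibitem{IX} P.~Indyk and H.~Xu. Worst-case performance of popular approximate nearest neighbor search implementations: guarantees and limitations. arXiv:2310.19126, 2023.
\bibitem{KM} Karthik C.~S. and P.~Manurangsi. On closest pair in Euclidean metric: monochromatic is as hard as bichromatic. \emph{Combinatorica} 40, 2020.
\bibitem{KL} R.~Krauthgamer and J.~R.~Lee. Navigating nets: simple algorithms for proximity search. \emph{SODA}, 2004.
\bibitem{OAI} OpenAI. A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding. Preprint, github.com/openai/math, 2026.
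\bibitem{Rub} A.~Rubinstein. Hardness of approximate nearest neighbor search. \emph{STOC}, 2018. arXiv:1803.00904.
\bibitem{DiskANN} S.~J.~Subramanya, Devvrit, R.~Kadekodi, R.~Krishnaswamy and H.~V.~Simhadri. DiskANN: fast accurate billion-point nearest neighbor search on a single node. \emph{NeurIPS}, 2019.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
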